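# Communication increases parallel iterative learning power

Claude

*Autonomous unpublished manuscript*

**Keywords:** Communication networks, Gold-style learning, Inductive inference, Iterative learning, Parallel learning

## Abstract

In the $n$-**ParIt** model of Case and Moelius, $n$ iterative learners read the same text, and each may consult the current conjectures of all the others. We ask which of these communication channels are needed. A directed graph $G$ of permitted channels determines a criterion $G$-**ParIt**. We show that, if $G$ is strongly connected and $H$ has no more vertices than $G$, then $G\text{-}\mathbf{ParIt}\subseteq H\text{-}\mathbf{ParIt}$ exactly when $H$ contains a copy of $G$. Hence a strongly connected network is determined, up to isomorphism, by what it can learn. When additional learners are allowed, there is a sharp threshold. If each learner consults at most *one* other, then no number of learners can match three fully connected ones. If each may consult *two* others, then every $n$-**ParIt**-learner with effective update rules can be simulated.

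## 1. Introduction

An iterative learner [13,10,3] tries to identify a language in the limit [6] while remembering nothing but its latest conjecture. Case and Moelius [4] introduced a parallel version of this model. An $n$-**ParIt**-learner has $n$ *constituents*, all of which receive each datum. A constituent forms its next conjecture from that datum and from the preceding conjectures of all $n$ constituents. Some of these computations may diverge, and any computation that needs a missing result then diverges too. Success means that, eventually, every constituent settles on a correct grammar. Case and Moelius proved that $n+1$ constituents can learn more than $n$ can [4, Theorem 17].

Their model provides $n(n-1)$ communication channels. Our question is: *whom does a constituent actually need to hear?*

One might expect any strongly connected network to do. Every constituent sees all of the data, a conjecture can encode any finite message, and a delay of a few steps seems harmless in the limit. There are two obstacles, however. A constituent that is supposed to relay a message may have diverged. Also, a constituent cannot routinely save the data that arrive while a message is in transit, since its conjecture would then never settle.

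We know of no earlier study of this question. The closest result is the hierarchy theorem just cited, which concerns complete networks. Recent work on identification with bounded memory, such as [8], treats a single learner. Ibsen-Jensen et al. [7] study how communication structure affects the time that a group of language learners takes to converge. Bateni et al. [1] ask how many predictions each agent must receive in a network of statistical predictors. Here the structure changes which classes can be learned at all.

### 1.1. A fixed number of constituents

Let $G$-**ParIt** be the criterion obtained by permitting only the channels of a directed graph $G$. Our first main result, Theorem 12, compares any strongly connected network with any network that is no larger. The only inclusions are the obvious ones, which come from renaming constituents and ignoring channels.

Thus, deleting a single channel from the model of [4] reduces its power. Moreover, *every* strongly connected network of $n+1$ constituents, even a one-way ring, learns a class outside $n$-**ParIt**. This strengthens [4, Theorem 17].

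### 1.2. Additional constituents

One may try to make up for missing channels with more constituents. Our second main result, Theorem 14, is that this fails if each constituent hears at most one other. No such network, however large, has the power of 3-**ParIt**.

Our third main result, Theorem 15, is that hearing two others is enough, whatever $n$ is. The simulating network reconstructs the run of the given learner with a fixed delay. It bridges this delay by computing speculatively, and it saves data only when it has evidence that the given learner has not yet settled.

Theorem 15 concerns learners whose updates are given by programs, as in the implementation described in [4, Section 1]. We call such learners *effective*. The formal definition in [4] asks only that the updates be monotone. Our separations hold under both readings, since they set an effective learner against arbitrary monotone ones.

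### 1.3. Summary of results

Let $G$ be a strongly connected network on $n$ vertices, and let $G'$ be an incomplete network obtained by adding one channel to $G$. Then each arrow below is a proper inclusion.

$$1\text{-}\mathbf{ParIt}\longrightarrow G\text{-}\mathbf{ParIt}\longrightarrow G'\text{-}\mathbf{ParIt}\longrightarrow n\text{-}\mathbf{ParIt}$$

For $n\ge3$, the in-degree needed to match all effective $n$-**ParIt**-learners is $n-1$ if only $n$ constituents are available. It is exactly $2$ if their number is unrestricted.

Section 2 fixes notation, Section 3 contains the definitions and proofs, and Section 4 lists some open problems.

## 2. Notation and preliminaries

We follow [12] for computability theory. Fix an acceptable numbering $\varphi$, let $W_e$ be the domain of $\varphi_e$, and call $e$ an *index* for $W_e$. The function $\mathrm{pad}$ is 1–1 and computable, with $W_{\mathrm{pad}(e,c)}=W_e$.

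We use the Recursion Theorem in the following form. For each partial computable $\psi$, there is a 1–1 computable $e(\cdot)$ with $\varphi_{e(i)}(x)=\psi(e(i),i,x)$. In particular, if $U_0,U_1,\ldots$ are uniformly r.e., then $W_a=U_a$ for arbitrarily large $a$.

As in [4], $\#$ is a pause, $?$ is a conjecture that names no language, and $\bot$ is the value of a divergent computation. Subscripts on $\mathbb N$ adjoin these symbols. A value other than $\bot$ is *defined*. We write $p\sqsubseteq q$ if $p=\bot$ or $p=q$, and we compare tuples coordinatewise. The nowhere defined tuple is $\vec\bot$.

Finite sequences over $\mathbb N_\#$ are concatenated by juxtaposition, and $\lambda$ is the empty sequence. The set of numbers occurring in $\sigma$ is $\mathrm{content}(\sigma)$. A *text* for $L$ is an infinite sequence with content $L$.

A *network* $G$ consists of a finite nonempty set $V(G)$ of vertices and a set of *channels* $u\to v$ between distinct vertices. We write $|G|$ for $|V(G)|$. A vertex $v$ *hears* the members of

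$$\mathrm{In}[v]=\{v\}\cup\{u:u\to v\}.$$

The *in-degree* of $G$ is the largest number of channels entering a vertex. $K_n$ is the network on $n$ vertices with all channels present.

## 3. Results

We first define learning on a network. We then prove the two separations (Theorems 12 and 14), which use the same construction, and finally the simulation (Theorem 15).

**Definition 1.** Let $G$ be a network.

(a) A *$G$-learner* is a map $\mathbf M:\mathbb N_\#^*\to\mathbb N_{?,\bot}^{V(G)}$, with partial computable coordinates $\mathbf M_v$, such that, for all $\rho,\sigma,v$ and all $x\in\mathbb N_\#$,
$$(\forall u\in\mathrm{In}[v])[\mathbf M_u(\rho)\sqsubseteq\mathbf M_u(\sigma)]\ \Rightarrow\ \mathbf M_v(\rho x)\sqsubseteq\mathbf M_v(\sigma x).\tag{1}$$

(b) $\mathbf M$ *identifies* $L$ if, on each text for $L$, it converges to a tuple all of whose entries are indices for $L$.

(c) $G$-**ParIt** consists of the classes whose members are all identified by a single $G$-learner.

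Induction on (1) gives the following *monotonicity* property, which we use freely:
$$\mathbf M(\rho)\sqsubseteq\mathbf M(\sigma)\ \Rightarrow\ \mathbf M(\rho\tau)\sqsubseteq\mathbf M(\sigma\tau).$$
For $K_n$ this property is equivalent to (1). So $K_n$-**ParIt** is exactly $n$-**ParIt** [4, Definition 8].

**Definition 2.** A *rule* is a quadruple $(v,\vec a,x,p)$, where $\vec a\in\mathbb N_{?,\bot}^{\mathrm{In}[v]}$, $x\in\mathbb N_\#$, and $p\in\mathbb N_?$. A $G$-learner $\mathbf M$ is *effective* if there is an r.e. set of rules such that, for all $\sigma,v,x$ and all $p\ne\bot$,
$$\mathbf M_v(\sigma x)=p\iff\text{the set contains some }(v,\vec a,x,p)\text{ with }\vec a\sqsubseteq\mathbf M(\sigma)|_{\mathrm{In}[v]}.$$
Restricting Definition 1(c) to effective learners gives $G$-**EffParIt**.

An initial tuple and an r.e. set of rules define an effective learner, provided that the rules never give a constituent two different values at the same step of a run.

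The next lemma is the locking-sequence argument of Blum and Blum [2].

**Lemma 3.** *Suppose that $\mathbf M$ identifies $L=\mathrm{content}(\rho)\cup C$, where $C\neq\emptyset$. Then there are $\tau\in C^*$ and a tuple $\vec q$ of indices for $L$ such that $\mathbf M(\rho\tau\tau')=\vec q$ for all $\tau'\in C^*$.*

**Proof.** Otherwise, extend $\rho$ alternately by the next element of an enumeration of $C$, and by a sequence over $C$ after which the output has changed or is not a tuple of indices for $L$. The result is a text for $L$ on which $\mathbf M$ fails. □ (Lemma 3)

We now construct the learner that witnesses the separations. Through Lemma 11, $G$ is a fixed strongly connected network with $n\ge2$ vertices. A *link* is a set $\{u,v\}$ such that $u\to v$ is a channel. For each vertex $r$, fix a spanning tree of $G$ directed away from $r$.

Effectively code the following *data* by distinct numbers, and treat any remaining numbers as pauses:
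$$\mathsf{top},\quad\mathsf{spread}(a,k),\quad\mathsf{copy}(r,k),\quad\mathsf{solo}(v,e),\quad\mathsf{duo}(\varepsilon,e).$$
Here $r,v$ are vertices, $\varepsilon$ is a link, and $a,k,e\in\mathbb N$. Separately, identify $\mathbb N$ with the set of *instructions*
$$\mathsf{probe}(v,\ell,e),\quad\mathsf{advance}(\ell,a)\qquad(\ell\ge1).$$
The *value* of a solo datum, a duo datum, or a probe is $\varphi_e(0)$. The value of a duo datum is read as an instruction.

Let $B$ be the r.e. set consisting of the solo data of value $0$ and the duo data whose value is a probe of value $0$. Put $L_0=B$, and put $L_a=W_a$ for $a>0$.

A *state* is a pair consisting of a *mode* and a *name* $a\in\mathbb N$. By padding, it is output as an index for $L_a$ from which the state can be recovered. The modes are $\mathsf{top}$, $\mathsf{done}$, and the *working* modes $0$, $(\varepsilon,\ell)$, and $\mathsf{copy}$. States of mode $0$ have *$\varepsilon$-level* $0$, and states of mode $(\varepsilon,\ell)$ have $\varepsilon$-level $\ell$. Other states have no $\varepsilon$-level.

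**Definition 4.** Each constituent of the learner $\mathbf M^G$ starts in state $(0,0)$ and obeys (a)–(f) below. Its result is $\bot$ if no clause applies or if a value that it needs is $\bot$.

(a) On $\mathsf{top}$, every constituent enters mode $\mathsf{top}$, with a fixed name for $\mathbb N$. It keeps this state on every input.

(b) On $\mathsf{spread}(a,k)$, every constituent that hears a state of a mode other than $\mathsf{top}$ enters $(\mathsf{done},a)$. States of mode $\mathsf{done}$ are kept on all inputs other than $\mathsf{top}$ and spread data.

(c) On $\mathsf{copy}(r,k)$, the root $r$ keeps its state, if that is a working state. A constituent whose parent in the tree for $r$ has a working state with name $a$ enters $(\mathsf{copy},a)$.

(d) On $\mathsf{solo}(v,e)$, if $v$ is in state $(0,a)$, then it enters $(0,\max(a,\varphi_e(0)))$. All other working states are kept.

(e) On $\mathsf{duo}(\varepsilon,e)$, working states outside $\varepsilon$ are kept. The members of $\varepsilon$ compute the instruction $\varphi_e(0)$ and act as follows.

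- For $\mathsf{probe}(v,\ell,e')$: if $v\in\varepsilon$ is in state $((\varepsilon,\ell),a)$, then it replaces $a$ by $\max(a,\varphi_{e'}(0))$. All other working states are kept.
- For $\mathsf{advance}(\ell,a)$: a member that hears a member of $\varepsilon$ with $\varepsilon$-level below $\ell$ enters $((\varepsilon,\ell),a)$. A member whose own $\varepsilon$-level is at least $\ell$ keeps its state.

(f) On a pause, working states are kept.

Some of these clauses can use whichever of several conjectures is available, in the manner of Plotkin's parallel-or [11]. The result does not depend on which one is used.

**Lemma 5.** *$\mathbf M^G$ is an effective $G$-learner, and it identifies $B$ and $\mathbb N$.*

**Proof.** The clauses describe an r.e. set of rules. Every run has two invariants.

First, either all constituents have mode $\mathsf{top}$, or all defined states have mode $\mathsf{done}$, or all defined states are working. This is immediate from the clauses.

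Second, if both members of a link $\varepsilon$ have an $\varepsilon$-level, then these levels are equal. Only an advance on $\varepsilon$ can create or alter such a level. If some member has level below $\ell$ before $\mathsf{advance}(\ell,a)$, then, inductively, neither has level at least $\ell$. So every defined member has level $\ell$ afterward. If no member has level below $\ell$, then no level is created or altered.

By these invariants, the clauses never disagree. Elements of $B$ leave the initial states unchanged, and every text for $\mathbb N$ contains $\mathsf{top}$. □ (Lemma 5)

Let $\mathcal L_G$ be the class of all languages identified by $\mathbf M^G$. Through Lemma 11, **assume that $H$ is a network and that $\mathbf R$ is an $H$-learner identifying every member of $\mathcal L_G$.** By Lemma 3, fix $\sigma_0\in B^*$ and a tuple $\vec p$ of indices for $B$ such that
$$\mathbf R(\sigma_0\tau)=\vec p\quad\text{for all }\tau\in B^*.\tag{2}$$

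Call a sequence $\rho$ *safe* if it contains neither $\mathsf{top}$ nor spread data, and $\mathbf M^G(\tau)\ne\vec\bot$ whenever $\mathrm{content}(\tau)\subseteq\mathrm{content}(\rho)$. The next lemma exploits the presence of $\mathbb N$ in the class, as does [4, Theorem 15].

**Lemma 6.** *Let $\rho$ be safe.*

(a) *$\mathbf R(\rho)\ne\vec\bot$.*

(b) *If $x\in\mathrm{content}(\rho)$ and $\mathbf R(\sigma)$ is undefined throughout $\mathrm{In}[z]$, then $\mathbf R_z(\sigma x)=\bot$.*

**Proof.** Choose $a>0$ with $L_a=\mathrm{content}(\rho)\cup\{\mathsf{spread}(a,k):k\in\mathbb N\}$. On any text for $L_a$, some constituent of $\mathbf M^G$ is defined when the first spread datum arrives. It enters $(\mathsf{done},a)$ permanently, and later spread data carry this state to every vertex. Thus $L_a\in\mathcal L_G$. Also, $L_a\ne\mathbb N$.

For (a), choose $\tau$ such that $\mathbf R(\rho\tau)$ is a tuple of indices for $L_a$. If $\mathbf R(\rho)=\vec\bot$, then $\mathbf R(\sigma\tau)$ is that same tuple for every $\sigma$. So $\mathbf R$ fails on the text $0\,\tau\,1\,\tau\,2\,\tau\cdots$ for $\mathbb N$.

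For (b), suppose that $\mathbf R_z(\sigma x)=c\ne\bot$. By (1), $\mathbf R_z(\sigma'x)=c$ for every $\sigma'$. Both $L_a$ and $\mathbb N$ have texts in which $x$ occurs infinitely often. So $c$ is an index for both, which is impossible. □ (Lemma 6)

Call a solo or duo datum $x$ *stalled* if its value is $\bot$ and $\mathbf R(\sigma_0x)\sqsubseteq\vec p$. By monotonicity,
$$x\text{ is stalled and }\mathbf R(\sigma)\sqsubseteq\vec p\ \Rightarrow\ \mathbf R(\sigma x)\sqsubseteq\vec p.\tag{3}$$

The following lemma transfers observable behavior from stalled data to data of any prescribed value. It is related to the indecomposability of precomplete numberings (see [5]).

**Lemma 7.** *Let $g$ be one of the maps $e\mapsto\mathsf{solo}(v,e)$ or $e\mapsto\mathsf{duo}(\varepsilon,e)$. Suppose that the r.e. sets $X_1,\ldots,X_k$ cover the stalled data in the range of $g$. Then there are an $i$ and a computable $h$ such that, for every $d$, the datum $g(h(d))$ has value $d$ and lies in $X_i$.*

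**Proof.** Fix $d^*$ such that $\varphi_e(0)=d^*$ implies $g(e)\in B$. Given $\vec d=(d_1,\ldots,d_k)$, the Recursion Theorem provides a program $e=e(\vec d)$ that searches simultaneously for:

- a vertex $z$ with $\mathbf R_z(\sigma_0\,g(e))\notin\{\bot,p_z\}$, in which case it outputs $d^*$;
- an $i$ with $g(e)\in X_i$, in which case it outputs $d_i$.

It acts on whichever it finds first. By (2), this cannot be the first alternative. If it found neither, then $g(e)$ would be stalled and would lie in no $X_i$. So it finds some $i=i(\vec d)$, and this is a total computable function of $\vec d$.

There is an $i$ such that, for every $d$, some $\vec d$ has $d_i=d$ and $i(\vec d)=i$. If not, choose a counterexample $d_i$ for each $i$, and evaluate $i(d_1,\ldots,d_k)$ to get a contradiction. To compute $h(d)$, search for such a $\vec d$ and return $e(\vec d)$. □ (Lemma 7)

**Lemma 8.** *For each $v\in V(G)$, there are solo data $\mathsf{kill}_v$ and $\mathsf{raise}_v(a)$ for $v$ such that* (a) *and* (b) *below.*

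(a) *$\mathsf{kill}_v$ is stalled. The datum $\mathsf{raise}_v(a)$ has value $a$ and is computable from $a$.*

(b) *Let $\kappa$ be a sequence of kills. If $\kappa'$ results from replacing some of them by raises for the same vertices, then $\mathbf R(\sigma_0\kappa)\sqsubseteq\mathbf R(\sigma_0\kappa')$.*

**Proof.** Only finitely many tuples lie below $\vec p$. Let the finite set $\Sigma$ contain, for each such tuple that $\mathbf R$ attains, one sequence on which it does so. By (3), the stalled solo data $x$ for $v$ induce only finitely many maps $\sigma\mapsto\mathbf R(\sigma x)$ on $\Sigma$. Choose representatives $x_1,\ldots,x_k$, and apply Lemma 7 to the r.e. sets
$$X_i=\{x:(\forall\sigma\in\Sigma)[\mathbf R(\sigma x_i)\sqsubseteq\mathbf R(\sigma x)]\}.$$
For the resulting $i$ and $h$, put $\mathsf{kill}_v=x_i$ and $\mathsf{raise}_v(a)=\mathsf{solo}(v,h(a))$.

Since $\mathbf R(\sigma x)$ depends only on $\mathbf R(\sigma)$ and $x$, we have $\mathbf R(\sigma\,\mathsf{kill}_v)\sqsubseteq\mathbf R(\sigma\,\mathsf{raise}_v(a))$ whenever $\mathbf R(\sigma)\sqsubseteq\vec p$. Part (b) follows by induction on $|\kappa|$, using (3) and monotonicity. □ (Lemma 8)

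Next we show that a network with no spare vertices must devote one vertex to each constituent of $\mathbf M^G$. The device of counting defined coordinates comes from the proof of [4, Theorem 17].

**Lemma 9.** *Suppose that $|H|\le n$. Then there is a bijection $v\mapsto z_v$ from $V(G)$ to $V(H)$ with the following property. For each sequence $\kappa$ of distinct kills, $\mathbf R(\sigma_0\kappa)$ is undefined exactly at those $z_v$ for which $\mathsf{kill}_v$ occurs in $\kappa$.*

**Proof.** We begin with a claim.

**Claim.** *Let $\kappa,\kappa'$ be sequences of kills. If $\mathsf{kill}_v$ occurs in $\kappa'$ but not in $\kappa$, then $\mathbf R(\sigma_0\kappa)\not\sqsubseteq\mathbf R(\sigma_0\kappa')$.*

*Proof of Claim.* Put $C_a=\{\mathsf{raise}_v(a)\}\cup\{\mathsf{copy}(v,k):k\in\mathbb N\}$. Let $\kappa'_b$ be $\kappa'$ with every $\mathsf{kill}_v$ replaced by $\mathsf{raise}_v(b)$. Choose first $a>0$, and then $b>a$, such that
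$$L_a=\mathrm{content}(\sigma_0\kappa)\cup C_a,\qquad L_b=\mathrm{content}(\sigma_0\kappa'_b)\cup C_a.$$
On texts for these languages, $v$ stays in mode $0$, and its name settles on $a$ and $b$, respectively. The copy data pass this name down the tree, and the kills do not affect mode $\mathsf{copy}$. So both languages are in $\mathcal L_G$. They differ, because $\mathsf{raise}_v(b)\notin L_a$.

If the claim failed, then Lemma 8 would give $\mathbf R(\sigma_0\kappa)\sqsubseteq\mathbf R(\sigma_0\kappa'_b)$. Appending the same text for $C_a$ to both sequences would then lead $\mathbf R$ to the same limit on both languages. □ (Claim)

For any ordering $v_1,\ldots,v_n$ of $V(G)$, consider the tuples
$$\mathbf R(\sigma_0\,\mathsf{kill}_{v_j}\cdots\mathsf{kill}_{v_1}),\qquad j=0,\ldots,n.$$
They decrease with $j$, since $\mathbf R(\sigma_0\,\mathsf{kill}_{v_j})\sqsubseteq\mathbf R(\sigma_0)$. By the Claim, they decrease strictly. Hence $|H|=n$, and any $j$ distinct kills leave exactly $j$ vertices undefined.

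Let $z_v$ be the vertex left undefined by $\mathsf{kill}_v$ alone. If $\kappa$ omits $\mathsf{kill}_v$, then $\mathbf R(\sigma_0\kappa)$ is defined at $z_v$. Otherwise we would have $\mathbf R(\sigma_0\kappa)\sqsubseteq\mathbf R(\sigma_0\,\mathsf{kill}_v)$, against the Claim. So the $z_v$ are distinct, and the lemma follows by counting. □ (Lemma 9)

Say that $Z\subseteq V(H)$ *can be frozen* for a link $\varepsilon$ if one can compute, from each instruction $d$, a duo datum $[d]$ for $\varepsilon$ with value $d$, in such a way that
$$\mathbf R_z(\sigma_0[d_1]\cdots[d_k])=p_z\quad\text{for all }z\in Z\text{ and all }d_1,\ldots,d_k.\tag{4}$$
In other words, we can give arbitrary instructions to $\varepsilon$ without $Z$ noticing.

**Lemma 10.** *Let $\varepsilon=\{u,v\}$ be a link.*

(a) *If $n\ge3$, then some nonempty set can be frozen for $\varepsilon$.*

(b) *If $|H|\le n$, then $\{z_w:w\notin\varepsilon\}$ can be frozen for $\varepsilon$.*

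**Proof.** For each $\tau$ with $\mathbf R(\tau)\sqsubseteq\vec p$, put $X_\tau=\{x:\mathbf R(\tau)\sqsubseteq\mathbf R(\tau x)\}$. These are finitely many r.e. sets. By induction, $\mathbf R(\tau)\sqsubseteq\mathbf R(\sigma_0\beta)$ for every $\beta\in X_\tau^*$. By Lemma 7, it therefore suffices to cover the stalled duo data for $\varepsilon$ by sets $X_\tau$ such that $\mathbf R(\tau)$ is defined on a set of the required kind. Let $x$ be such a datum.

For (a), the tuples $\mathbf R(\sigma_0x^j)$ decrease with $j$, and so they stabilize. Each $\sigma_0x^j$ is safe, because the constituents outside $\varepsilon$ are unaffected by its data. Thus, for large $j$ and $\tau=\sigma_0x^j$, we have $x\in X_\tau$ and $\mathbf R(\tau)\ne\vec\bot$.

For (b), take $\tau=\sigma_0\,\mathsf{kill}_u\,\mathsf{kill}_v$. By Lemma 9, $\mathbf R(\tau)$ is defined exactly on the stated set. Suppose that $x\notin X_\tau$. By (3), $\mathbf R(\tau x)$ is then undefined at some $z_w$ with $w\notin\varepsilon$, and so $\mathbf R(\tau x)\sqsubseteq\mathbf R(\sigma_0\,\mathsf{kill}_w)$. Let $\kappa$ list the kills of all vertices other than $w$. Then
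$$\mathbf R(\tau x\kappa)\sqsubseteq\mathbf R(\sigma_0\,\mathsf{kill}_w\,\kappa)=\vec\bot.$$
But $\tau x\kappa$ is safe, because $w$ is unaffected by its data. This contradicts Lemma 6(a). □ (Lemma 10)

Now fix a link $\varepsilon$, a set $Z$ that can be frozen for it, and the corresponding map $d\mapsto[d]$. We will repeatedly make one member of $\varepsilon$ diverge and let the other revive it.

A *play of length $0$* is a sequence $\sigma_0\kappa$, where $\kappa$ lists the kills of all vertices outside $\varepsilon$ and of one member $v_0$ of $\varepsilon$. Its *victim* is $v_0$. A play is *extendible* if its victim hears the other member of $\varepsilon$. A *play of length $\ell\ge1$*, with victim $v_\ell\in\varepsilon$, is a sequence
$$\rho\ [\mathsf{advance}(\ell,b_\ell)]\ \tau\ [\mathsf{probe}(v_\ell,\ell,e)].$$
Here $\rho$ is an extendible play of length $\ell-1$, $\varphi_e(0)=\bot$, and $\tau$ is a sequence over the nonempty r.e. set
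$$B'=\{[d]:d\text{ is a probe of value }0\}\subseteq B.$$

Plays have the following property.

**(P)** Feed $\mathbf M^G$ any finite sequence made up of data of a play, elements of $B$, pauses, and solo data for vertices outside $\varepsilon$. Let $j$ be the highest level of an advance fed so far, or $0$ if there is none. Then both members of $\varepsilon$ are in state $((\varepsilon,j),b_j)$, or $(0,0)$ if $j=0$. The only exception is that $v_j$ may be undefined, if the datum that makes it the $j$th victim has been fed.

This follows by induction on the sequence. The datum that makes $v_j$ a victim acts only at level $j$. When a higher advance arrives, the member other than $v_j$ is defined and is heard by both members, so both advance. No other input affects $\varepsilon$. In particular, **every play is safe**.

**Lemma 11.** *Let $\rho$ be an extendible play, let $Z\subseteq Y\subseteq V(H)$, and let $z\in V(H)-Y$. Suppose that* (a) *and* (b) *below.*

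(a) *For each $y\in Y-Z$, we have $\mathrm{In}[y]\subseteq Y$, and $\mathbf R(\rho)$ is undefined throughout $\mathrm{In}[y]$.*

(b) *$\mathrm{In}[z]\subseteq Y\cup\{z\}$.*

*Then there is a play on which $\mathbf R$ is undefined throughout $Y\cup\{z\}$.*

**Proof.** Let $\rho$ have length $\ell-1$. Let $\rho^a$ be $\rho$ with $\mathsf{kill}_w$ replaced by $\mathsf{raise}_w(a)$ for every $w\notin\varepsilon$. By Lemma 8, $\mathbf R(\rho)\sqsubseteq\mathbf R(\rho^a)$. Choose $b>0$ such that
$$L_b=\mathrm{content}(\rho^bx)\cup B',\qquad\text{where }x=[\mathsf{advance}(\ell,b)].$$
On every text for $L_b$, the members of $\varepsilon$ settle on a state with name $b$, by (P). The other constituents do so because of their raises. Hence $L_b\in\mathcal L_G$.

Apply Lemma 3 to $\mathbf R$, $\rho^bx$, and $B'$, obtaining $\tau$ and a tuple $\vec q$ of indices for $L_b$. Put $\rho'=\rho x\tau$. Then
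$$\mathbf R(\rho'\tau')\sqsubseteq\vec q\quad\text{for all }\tau'\in(B')^*.\tag{5}$$

**Claim.** *For all $\tau'\in(B')^*$, the tuple $\mathbf R(\rho'\tau')$ is undefined throughout $Y$.*

*Proof of Claim.* We show that $\mathbf R_y(\rho x\beta)\sqsubseteq p_y$ for all $y\in Y$ and $\beta\in(B')^*$. This suffices by (5), since $x\in L_b-B$ and therefore $p_y\ne q_y$.

For $y\in Z$, use (4) and $\mathbf R(\sigma_0\kappa)\sqsubseteq\mathbf R(\sigma_0)$. For $y\in Y-Z$, use induction on $|\beta|$. The one-element sequence $x$ is safe, so (a) and Lemma 6(b) give $\mathbf R_y(\rho x)=\bot$. If the assertion holds for $\beta$ and $x'\in B'$, then $\mathrm{In}[y]\subseteq Y$ and (1) give
$$\mathbf R_y(\rho x\beta x')\sqsubseteq\mathbf R_y(\sigma_0x')=p_y.$$
□ (Claim)

By the Recursion Theorem, there are pairwise distinct programs $e(a,v,k)$, computable from $a,k\in\mathbb N$ and $v\in\varepsilon$, that behave as follows. Write
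$$x_{a,v,k}=[\mathsf{probe}(v,\ell,e(a,v,k))].$$
Program $e(a,v,k)$ searches for a vertex of $Y\cup\{z\}$ at which $\mathbf R(\rho'x_{a,v,k})$ is defined. If the first vertex found is $z$, with value $q_z$, then it outputs $a$. If it finds anything else first, then it outputs $0$.

The latter case cannot occur, for it would put $x_{a,v,k}$ in $B'$, against (5) and the Claim. Two cases remain.

CASE [some search never ends]. Then the corresponding sequence $\rho'x_{a,v,k}$ is the required play.

CASE [every search ends]. Then each $x_{a,v,k}$ carries a probe of value $a$, and
$$\mathbf R_z(\rho'x_{a,v,k})=q_z.\tag{6}$$
Choose $a>b$ such that
$$L_a=\mathrm{content}(\rho^ax\tau)\cup\{x_{a,v,k}:v\in\varepsilon,\ k\in\mathbb N\}.$$
On any text for $L_a$, the new probes have no effect before the first occurrence of $x$. At that point both members of $\varepsilon$ enter mode $(\varepsilon,\ell)$, by (P). Infinitely many of the new probes for each member are still to come, so both names settle on $a$. The other constituents settle on $a$ because of their raises. Thus $L_a\in\mathcal L_G$. Also $L_a\ne L_b$, since no datum of $L_b$ carries a probe of value $a$.

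Run $\mathbf R$ on $\rho^ax\tau$, followed by a list of all the $x_{a,v,k}$ for this $a$. Just before the list, the value at $z$ is above $\mathbf R_z(\rho')$. By (b) and the Claim, $\mathbf R(\rho')$ is undefined at every other vertex that $z$ hears. So (1) and (6) make the next value at $z$ equal to $q_z$. By (5), this is again above $\mathbf R_z(\rho')$. Inductively, $z$ outputs $q_z$ forever. But $q_z$ is not an index for $L_a$, so this case is impossible. □ (Lemma 11)

**Theorem 12.** *Let $G$ be strongly connected, and let $H$ be any network with $|H|\le|G|$. The following are equivalent.*

(a) *There is a bijection from $V(G)$ to $V(H)$ that carries channels to channels.*

(b) $G\text{-}\mathbf{ParIt}\subseteq H\text{-}\mathbf{ParIt}$.

(c) $G\text{-}\mathbf{EffParIt}\subseteq H\text{-}\mathbf{EffParIt}$.

(d) $G\text{-}\mathbf{EffParIt}\subseteq H\text{-}\mathbf{ParIt}$.

**Proof.** Renaming constituents shows that (a) implies (b) and (c). Each of these implies (d). Assume (d), and assume that $|G|\ge2$, since otherwise (a) is trivial. Some $H$-learner $\mathbf R$ identifies all of $\mathcal L_G$. We show that the bijection of Lemma 9 carries channels to channels.

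Suppose that $u\to v$ is a channel, but $z_u\to z_v$ is not. Put $\varepsilon=\{u,v\}$. By Lemma 10(b), the set $Z=V(H)-\{z_u,z_v\}$ can be frozen for $\varepsilon$. Let $\rho$ be a play of length $0$ with victim $v$. It is extendible, and, by Lemma 9, $\mathbf R(\rho)$ is defined only at $z_u$.

Since $z_v$ does not hear $z_u$, Lemma 11 applies with $Y=Z\cup\{z_v\}$ and $z=z_u$. It yields a play on which $\mathbf R$ is $\vec\bot$. Plays are safe, so this contradicts Lemma 6(a). □ (Theorem 12)

**Corollary 13.** *For strongly connected networks $G$ and $H$ of any sizes, $G\text{-}\mathbf{ParIt}=H\text{-}\mathbf{ParIt}$ if and only if $G$ and $H$ are isomorphic. The same holds for* **EffParIt**.

**Proof of Corollary.** Suppose that the criteria are equal and, by symmetry, that $|H|\le|G|$. Theorem 12 gives $|H|=|G|$, and it then embeds each network in the other. So the two have equally many channels, and the embeddings are isomorphisms. The converse is immediate. □ (Corollary 13)

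**Theorem 14.** *The class $\mathcal L_{K_3}$ is in $K_3$-**EffParIt**, but it is not in $H$-**ParIt** for any network $H$ of in-degree at most $1$.*

**Proof.** The first assertion follows from Lemma 5. For the second, suppose that an $H$-learner $\mathbf R$ identifies all of $\mathcal L_{K_3}$. Following channels backward, we reach either a vertex with no incoming channel or a directed cycle. The constituents there hear no others, so they identify the class by themselves. By Lemma 9, there are at least three of them. Thus we may assume that $H$ is the ring
$$0\to1\to\cdots\to m-1\to0,\qquad m\ge3.$$

Fix a link of $K_3$. By Lemma 10(a), after rotating the numbering, $Z=\{0\}$ can be frozen for it. Since the network is $K_3$, every play is extendible.

Starting from a play of length $0$, apply Lemma 11 for $j=0,\ldots,m-2$, with $Y=\{0,\ldots,j\}$ and $z=j+1$. Hypothesis (b) holds because $H$ is a ring. Hypothesis (a) is vacuous for $j=0$, and afterward it follows from the preceding application. The last application yields a play on which $\mathbf R$ is $\vec\bot$, contradicting Lemma 6(a). □ (Theorem 14)

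The number $3$ in Theorem 14 cannot be lowered, since $K_2$ has in-degree $1$. The next theorem shows that the in-degree cannot be raised.

**Theorem 15.** *For each $n\ge1$, there is a network $H_n$ of in-degree at most $2$ such that $K_n\text{-}\mathbf{EffParIt}\subseteq H_n\text{-}\mathbf{EffParIt}$.*

**Proof.** Let $\mathbf M$ be an effective $K_n$-learner, and let $V=V(K_n)$. We first pretend that the output of $\mathbf M$ from $D$ steps ago is supplied to us. From it we compute a list of candidates for the present output, and we then determine which candidates are right. This takes fewer than $D$ steps, so the result can serve as the supply.

*Facts.* A *fact* is a tuple $a\in\mathbb N_{?,\bot}^V$. Its *domain* is the set of its defined coordinates, and $a|S$ is $a$ made undefined outside $S$. Two facts *conflict* if they have different defined values at some coordinate.

Write $a\to_xb$ if, for each $v\in\mathrm{dom}(b)$, there is a rule $(v,a',x,b_v)$ of $\mathbf M$ with $a'\sqsubseteq a$. For a dummy symbol $\star$, let $a\to_\star b$ mean $b\sqsubseteq a$. Extend this r.e. relation to words by composition. Let $\mathrm{next}_S(a,w)$ be the first $b$ with domain $S$ and $a\to_wb$ in a fixed enumeration, if there is one.

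Consider any input $x_1,x_2,\ldots$, and put $s_t=\mathbf M(x_1\cdots x_t)$. For $t\le0$, put $s_t=\mathbf M(\lambda)$ and $x_t=\star$. A fact is *true at $t$* if it is $\sqsubseteq s_t$. Definition 2 gives the following.

**(F)** Let $a$ be true at $t'<t$, and let $w=x_{t'+1}\cdots x_t$. If $a\to_wb$, then $b$ is true at $t$. If $a=s_{t'}$, then $a\to_wb$ for every $b$ that is true at $t$.

*Signals and gates.* A *signal* is a partial function of the time $t\in\mathbb Z$. A *gate* produces a signal. Its value at $t$ is obtained, by r.e. rules, from $x_t$ and the values at $t-1$ of at most two signals. These rules never test whether a value is undefined. A chain of gates produces the *delay* $c[j](t)=c(t-j)$ of any signal $c$.

A signal has *type $S$* if its values are facts with domain $S$. By convention, every signal of type $\emptyset$ is always defined and equal to the empty fact, whatever its formula below may say. Such signals need no gates, since they can be built into the gates that read them.

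Put $Q=2^n$, $D=2^k$, and $\Lambda=(Q+3)D$, where $k\ge1$ will be chosen later. We build a finite acyclic circuit whose inputs are the signals
$$A_S(t)=s_{t-D}|S,\quad\text{defined exactly when }S\subseteq\mathrm{dom}(s_{t-D})\qquad(S\subseteq V).$$

*Detecting a settled run.* Put $h_0=A_V$. For $j<D$, let $h_{j+1}(t)=a$ if $h_j(t-1)=a$ and $a\to_{x_t}a$. Let
$$T(t)=a\quad\text{if }A_V(t-1)=h_D(t-1)=a\text{ and }a\to_{x_t}a.$$
If $T(t)=a$, then $s_{t-1-D}=a$, and $a\to_xa$ for each $x$ among $x_{t-D},\ldots,x_t$. So, by (F), $T(t)=s_t$ whenever $T(t)$ is defined. This signal will make all gates converge once $\mathbf M$ has converged.

*Speculating.* For a signal $c$ that has a type, and for $S\subseteq V$, define a signal $c^S$ of type $S$ by two clauses:

- $c^S(t)=\mathrm{next}_S(c(t-1),x_t)$, if this is defined;
- $c^S(t)=\mathrm{next}_S(T(t-1),x_t)$, if this is defined, $c(t-1)$ is defined, and $c(t-1)\sqsubseteq T(t-1)$.

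If both clauses apply, then both give $s_t|S$. By (F), if $c(t-1)$ is true at $t-1$, then any value $c^S(t)$ is true at $t$. If $c(t-1)=s_{t-1}$ and $S=\mathrm{dom}(s_t)$, then $c^S(t)=s_t$.

With $S$ ranging over the subsets of $V$ and $j$ over $0,\ldots,\Lambda$, put
$$\mathcal C_0=\{A_S[j]\},\qquad\mathcal C_{i+1}=\mathcal C_i\cup\{c^S[j]:c\in\mathcal C_i\},\qquad\mathcal C'=\mathcal C_{Q+2}.$$

*Recording after a conflict.* For each two signals $c,c'\in\mathcal C'$ of nonempty types, add the following signals.

- $\pi(t)=(c(t-1),c'(t-1))$, if both entries are defined.
- $r_1(t)$ is the one-letter word $x_t$ if the entries of $\pi(t-1)$ conflict. It is $T(t-1)$ if $\pi(t-1)$ is defined and its entries do not conflict.
- For $1\le j<\Lambda$, $r_{j+1}(t)$ is $r_j(t-1)\,x_t$ if $r_j(t-1)$ is a word. It is $r_j(t-1)$ if that is a fact.

For each such $r_j$, each $c''\in\mathcal C'$, and each $S$, add a *replay* signal of type $S$. Its value at $t$ is
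$$\begin{cases}\mathrm{next}_S\big(c''(t-1),\,r_j(t-1)\,x_t\big),&\text{if }r_j(t-1)\text{ is a word};\\ r_j(t-1)|S,&\text{if }r_j(t-1)\text{ is a fact}.\end{cases}$$
Let $\mathcal C$ consist of $\mathcal C'$ and the replay signals. For fixed $n$, $|\mathcal C|$ is bounded by a polynomial in $D$.

**Claim 1.** *For every $t$, some $c\in\mathcal C$ has $c(t)=s_t$.*

*Proof of Claim.* Say that a set of signals *holds* a fact at a given time if one of its members has that value then. It suffices to find $t'$, with $t-\Lambda\le t'\le t-3$, such that
$$\mathcal C'\text{ holds two conflicting facts at }t',\text{ and holds }s_{t'+1}\text{ at }t-1.\tag{7}$$
Indeed, for the conflicting pair and $j=t-2-t'$, we then have $r_j(t-1)=x_{t'+2}\cdots x_{t-1}$. By (F), a replay signal has value $s_t$ at $t$.

Note that $\mathcal C_0$ holds $s_i$ at all times from $i+D$ through $i+D+\Lambda$.

CASE [two of $s_{t-\Lambda},\ldots,s_{t-3D}$ conflict]. Put $t'=t-D-2$. Since $D\ge2$, $\mathcal C_0$ holds both facts at $t'$. It also holds $s_{t'+1}=s_{t-1-D}$ at $t-1$. This gives (7).

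CASE [no two of them conflict]. Two of the $Q+1$ facts $s_{t-\Lambda+jD}$, $0\le j\le Q$, have the same domain, and so they are equal. Say $s_i=s_{i'}$, where $t-\Lambda\le i$ and $i+D\le i'\le t-3D$. Then $\mathcal C_0$ holds $s_{i'}$ at all times from $i'$ through $t$.

Number the distinct facts in the list $s_{i'},\ldots,s_t$ as $0,1,2,\ldots$, in order of first occurrence. By induction, $\mathcal C_j$ holds fact number $j$ from its first occurrence through time $t$. For if that occurrence is at time $u$ and $j>0$, then $s_{u-1}=c(u-1)$ for some $c\in\mathcal C_{j-1}$. Hence $s_u=c^S(u)$ for $S=\mathrm{dom}(s_u)$, and the delays of $c^S$ cover the remaining times.

If the list has at most $Q+3$ distinct facts, then $\mathcal C'$ already holds $s_t$ at $t$. Otherwise, let $t'$ be the first occurrence of fact number $Q$. At least three new facts follow it, so $t'\le t-3$. Two of the facts numbered $0,\ldots,Q$ have the same domain, and so they conflict. Also, $s_{t'+1}$ has number at most $Q+1$. This gives (7). □ (Claim 1)

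*Verifying.* It remains to select the true candidates quickly. We do this by recursive doubling, a standard technique for parallelizing recurrences [9].

Say that a partial function $y$ of time has *latency $\delta$* if gates can be added to produce $t\mapsto y(t-\delta)$. Delaying $y$ does not increase its latency. Applying a partial computable operation to two such functions adds $1$ to their common latency. If $m$ functions never have different defined values at the same time, then their *merge* takes the common value whenever one of them is defined. A binary tree of gates forms the merge with additional latency $\lceil\log_2m\rceil$.

For $c,c'\in\mathcal C$ and $j=1,2,4,\ldots,D$, define $E^j_{c,c'}$, with the type $S$ of $c'$, as follows.

- $E^1_{c,c'}(t)=c'(t)$, if $c^S(t)$ and $c'(t)$ are defined and equal.
- $E^{2j}_{c,c'}$ is the merge, over $c''\in\mathcal C$, of the functions that take the value $E^j_{c'',c'}(t)$ at $t$ provided that $E^j_{c,c''}(t-j)$ is defined.

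**Claim 2.** (a) *If $E^j_{c,c'}(t)$ is defined, then it equals $c'(t)$. If, in addition, $c(t-j)$ is true at $t-j$, then $c'(t)$ is true at $t$.*

(b) *If $c(t-j)=s_{t-j}$ and $c'(t)=s_t$, then $E^j_{c,c'}(t)$ is defined.*

*Proof of Claim.* Both parts are trivial when $c'$ has type $\emptyset$. Otherwise, for $j=1$, they are the properties of $c^S$ noted above. In passing from $j$ to $2j$, all merged values equal $c'(t)$, so the merge is legitimate. Part (a) follows by applying (a) twice. For (b), use Claim 1 to choose $c''$ with $c''(t-j)=s_{t-j}$, and apply (b) twice. □ (Claim 2)

For nonempty $S$, define $F_S$ as a merge over all $c,c'\in\mathcal C$ such that the type of $c'$ includes $S$. Writing $S'$ for the type of $c$, the function contributed by $c,c'$ takes the value
$$E^D_{c,c'}(t)|S,\quad\text{provided that }c(t-D)\text{ and }A_{S'}(t)\text{ are defined and equal}.$$
By Claim 2(a), every such value is true at $t$. By Claims 1 and 2(b), there is such a value whenever $S\subseteq\mathrm{dom}(s_t)$. Thus, as partial functions,
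$$F_S(t-D)=A_S(t).\tag{8}$$

Put $\mu=\lceil\log_2|\mathcal C|\rceil$. The latency of $F_S$ is at most $2+k(1+\mu)+2\mu$. For fixed $n$ we have $\mu=O(k)$, so this bound is $O(k^2)$. Choose $k$ so that it is less than $D=2^k$, and add delays to make the latency exactly $D$.

*Closing the loop.* By (8), there is now a gate that produces $A_S$. Use this gate in place of the input $A_S$. Let $H_n$ have the gates as vertices and the wires as channels. Its in-degree is at most $2$, and its wiring depends only on $n$.

Start each gate with its value at time $0$ in the acyclic circuit. These finitely many values do not depend on the input sequence. By (8) and induction on $t$, each gate then has the same value as in the acyclic circuit at every $t\ge0$. In particular, its rules never disagree on any run.

Let a gate output its value $y$ as $\mathrm{pad}(e,\text{code of }y)$. Here $e$ is the first numerical entry of a fact in $y$, or $0$ if there is none. This defines an effective $H_n$-learner.

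Finally, suppose that the input is a text for $L$ on which $\mathbf M$ converges to a tuple $\vec q$ of indices for $L$. Then $\vec q\to_{x_t}\vec q$ for all large $t$, and each $A_S$ converges to $\vec q\,|S$. Proceeding through the acyclic circuit, we find that:

- each $h_j$, and then $T$, converges to $\vec q$;
- each $c^S$ converges to $\vec q\,|S$, by its second clause;
- each $\pi$ converges to a pair of nonempty restrictions of $\vec q$, so each $r_j$ converges to $\vec q$;
- each delay converges to the limit of its input, and each replay or verifying gate of type $S$ converges to $\vec q\,|S$.

No gate has type $\emptyset$. Hence every gate converges to an index for $L$. □ (Theorem 15)

**Corollary 16.** *Let $n\ge3$. Among the networks $H$ with $K_n\text{-}\mathbf{EffParIt}\subseteq H\text{-}\mathbf{EffParIt}$, the least in-degree is $2$. Up to isomorphism, the only such network with at most $n$ vertices is $K_n$.*

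**Proof of Corollary.** Combine Theorems 12, 14, and 15. □ (Corollary 16)

## 4. Conclusion

We asked which channels a parallel iterative learner needs. For a fixed number of constituents, it needs all of them, and distinct strongly connected networks have distinct learning powers (Theorem 12 and Corollary 13). With additional constituents, two incoming channels per constituent suffice for all effective learners, whereas one does not (Theorems 14 and 15).

We leave three questions open.

- The network $H_n$ is very large. How many vertices does a network of in-degree $2$ need in order to match $K_n$?
- Is $K_n$-**EffParIt** equal to $n$-**ParIt**? If not, does Theorem 15 still hold without the assumption of effectiveness?
- Which inclusions $G\text{-}\mathbf{ParIt}\subseteq H\text{-}\mathbf{ParIt}$ hold when $H$ is larger than $G$? In particular, can trees with two-way channels reach every level of the hierarchy?
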